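\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\Min}{\textsc{Min}}
\newcommand{\Max}{\textsc{Max}}

\title{Three Short Reductions for the Credibility of\\ Party-Based Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters follow party lines, the winner can be predicted from the party preferences. Guo, Shrestha and Yang measured the credibility of this prediction by \Min, the fewest voters who can overturn it by changing parties, and \Max, the most who can change parties without overturning it. They classified the complexity of both quantities for seven voting rules when all these voters join one party. We give a shorter, self-contained proof of the whole classification, for both unique and nonunique winners. Three reductions replace their six, and one of the three shows that \Max{} is NP-hard for every Condorcet-consistent rule. The proofs also allow several destination parties, provided no party both gains and loses voters, except in the case of \Max{} under $r$-Approval with $r\ge2$. We show that this problem becomes NP-hard with several destinations for every fixed $r\ge3$, and leave $r=2$ open.
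\end{abstract}

\section*{Introduction}

In parliaments and on boards, votes are often cast in blocks. Each party announces a ranking of the candidates and its members submit that ranking, so the result can be forecast before anyone votes. The forecast may fail if some members defect to other parties. Guo, Shrestha and Yang \cite{GSY} asked how hard it is to compute the smallest number of defections that changes the result (\Min) and the largest number that is compatible with it (\Max). Their main result is the classification in Table~\ref{tab}.

Most of their proof consists of six NP-hardness reductions, one for each hard entry of the table. The difficulty is that the destination party is not prescribed. Their reductions eliminate unwanted destinations and unwanted defectors case by case, with scores computed separately for each rule.

We prove the classification with three reductions, none of which needs a case analysis over destinations.
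\begin{itemize}
\item For \Min, we let the predicted winner lose a pairwise contest only if the entire budget is spent on voters who represent vertices of a graph. One election, adjusted by a single voter, serves both Copeland and Maximin.
\item For \Max{} under Borda, we make the outcome depend only on which parties become empty.
\item For \Max{} under Condorcet, Maximin and Copeland, we build an election that has a Condorcet winner \emph{whatever the voters do}. All Condorcet-consistent rules then agree, and no Maximin or Copeland score has to be computed.
\end{itemize}
We also give full proofs of the polynomial entries. Together these are Theorems~\ref{minP}--\ref{maxcond}. Theorem~\ref{multi} is not needed for the classification. It explains why one entry must be restricted to a single destination.

\section*{Related Works}

The closest work is \cite{GSY}, and we know of no other proof of its classification. Our Theorem~\ref{minP} corresponds to its Theorems 1 and 2 and uses the same greedy algorithm. Our Theorems~\ref{minH}, \ref{maxP}, \ref{maxborda} and \ref{maxcond} replace its Theorems 3--4, 5, 6 and 7--9, respectively. We keep its encoding of vertices as parties and edges as candidates. From its Maximin reduction for \Max{} we also borrow a balancing party that ranks the edges in reverse, and the idea of examining an extremal violated edge. What we add there is a construction in which a Condorcet winner always exists.

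Perek et al.\ \cite{PFPR} introduced the related model in which only the leading party loses voters. If voters may adopt arbitrary rankings, \Min{} becomes destructive bribery, or the margin of victory \cite{Xia}. Using a pairwise margin to dictate which voters must be bribed is the idea of the UV technique of Faliszewski et al.\ \cite{FHHR}, and Theorem~\ref{minH} uses it in a simple form. Treating all Condorcet-consistent rules at once by guaranteeing a Condorcet winner has been done for weighted control \cite{FHH}. Padding Borda ballots with dummy candidates is standard.

\section*{Preliminaries}

An \emph{election with parties} consists of a set $\mathcal C$ of candidates, a list $\mathcal V$ of voters, and a partition of $\mathcal V$ into nonempty parties. Each party has a linear order on $\mathcal C$, which is the ballot of all its members. A set written inside a ballot is listed in an arbitrary fixed order. We write $N(c,c')$ for the number of voters who rank $c$ above $c'$, and say that $c$ \emph{beats} $c'$ if $N(c,c')>N(c',c)$. A \emph{Condorcet winner} beats all other candidates.

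A \emph{positional scoring rule} awards points according to a nonincreasing integer vector indexed by ballot position. Under $r$-Approval the first $r$ positions earn one point and the others none. Plurality is $1$-Approval, Veto gives one point to every position but the last, and Borda gives a candidate one point for each candidate ranked below it. The Maximin score of $c$ is $\min_{c'\ne c}N(c,c')$. Its Copeland$^\alpha$ score, for $0\le\alpha\le1$, is its number of pairwise victories plus $\alpha$ times its number of ties. In each case the candidates with the highest score are the winners.

A rule is \emph{Condorcet-consistent} if a Condorcet winner, when there is one, is its only winner. Examples are Maximin, Copeland$^\alpha$, and the Condorcet rule, which elects nobody when there is no Condorcet winner.

In the \emph{unique-winner model}, ``$p$ wins'' means that $p$ is the only winner, and we set $\theta=1$. In the \emph{nonunique-winner model}, it means that $p$ is among the winners, and we set $\theta=0$. Thus $p$ wins under a scoring rule exactly when it leads every rival by at least $\theta$ points.

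A \emph{switching} designates some parties as \emph{destinations} and lets some members of the other parties, the \emph{movers}, join destinations and adopt their ballots. Destinations are the stable parties of \cite{GSY}, so nobody leaves them. The \emph{one-destination} model allows one destination, and the \emph{multiple-destination} model allows any number. Both problems below take as input an election with parties, a candidate $p$ who wins it, and an integer $k\ge1$.

\begin{description}
\item[\Min:] Is there a switching with at most $k$ movers after which $p$ does not win?
\item[\Max:] Is there a switching with at least $k$ movers after which $p$ wins?
\end{description}
As in the abstract and the proofs of \cite{GSY}, the prediction fails as soon as $p$ ceases to win.

We use the NP-hardness of \textsc{Vertex Cover} and \textsc{Independent Set} \cite{GJ}. They ask whether a graph $G=(V,E)$ has a vertex cover of size at most $k$, or an independent set of size at least $k$, respectively. We put $n=|V|$ and regard edges as two-element sets. Only Theorem~\ref{multi} uses a further problem, restricted X3C: given $3t$ elements and $3t$ triples of them, with each element in exactly three triples, decide whether $t$ of the triples are pairwise disjoint. This is NP-hard as well \cite{Gon}.

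\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Rule & \Min & \Max\\ \hline
Plurality, Veto & P (Theorem~\ref{minP}) & P (Theorem~\ref{maxP})\\
$r$-Approval, $r$ constant & P (Theorem~\ref{minP}) & P (Theorem~\ref{maxP})\\
Borda & P (Theorem~\ref{minP}) & NP-hard (Theorem~\ref{maxborda})\\
Condorcet & P (Theorem~\ref{minP}) & NP-hard (Theorem~\ref{maxcond})\\
Maximin, Copeland$^\alpha$ & NP-hard (Theorem~\ref{minH}) & NP-hard (Theorem~\ref{maxcond})\\ \hline
\end{tabular}
\caption{The classification of \cite{GSY} for one destination, and where it is proved here.}
\label{tab}
\end{table}

\noindent\textbf{Remarks.} Every theorem below holds in both winner models. It also holds in both destination models unless it names one. A remark in \cite{GSY} asserts, without proof, that the whole table carries over to multiple destinations. We confirm this for all entries except \Max{} under $r$-Approval with $r\ge2$. With switchings defined as above, Theorem~\ref{multi} refutes it for $r\ge3$ unless $\mathrm P=\mathrm{NP}$.

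\section*{The Complexity of Computing MIN}

We begin with the rules under which $p$ can be compared with each rival separately, and then treat Copeland and Maximin together.

\begin{theorem}\label{minP}
\Min{} is solvable in polynomial time for every positional scoring rule and for the Condorcet rule.
\end{theorem}

\begin{proof}
Fix a rival $c$. For a scoring rule, let the \emph{value} of a ballot be the points it gives $p$ minus the points it gives $c$. For the Condorcet rule, let the value be $1$ if the ballot ranks $p$ above $c$, and $-1$ otherwise. Then $p$ fails to win exactly when, for some $c$, the total value is below $\theta$ (scoring rules) or below $1$ (Condorcet).

Let $P$ be a party whose ballot has the least value. No mover can lower the total by more than she does by joining $P$. The total is therefore minimized by moving to $P$ the $k$ voters of largest value outside $P$, or all of them if there are fewer. We test this switching for every $c$.
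\end{proof}

\begin{theorem}\label{minH}
\Min{} is NP-hard for Maximin, and for Copeland$^\alpha$ with any $0\le\alpha\le1$.
\end{theorem}

\begin{proof}
Let $(G,k)$ be an instance of \textsc{Vertex Cover} with $3\le k\le n$. The budget is also $k$. Put $\varepsilon=1$ for Maximin in the unique-winner model, and $\varepsilon=0$ in all other cases.

The candidates are $p,q,z$ and a set $F$ containing two copies of each edge. Let $F(v)$ consist of the copies of the edges at $v$. The parties are as follows.
\[
\begin{array}{lll}
P_v\ (v\in V), & k\text{ voters:} & p\succ z\succ F(v)\succ q\succ F\setminus F(v),\\
A, & k-\varepsilon\text{ voters:} & q\succ p\succ z\succ F,\\
B, & (n-3)k+1+\varepsilon\text{ voters:} & F\succ q\succ p\succ z.
\end{array}
\]
With $h=(n-1)k$ there are $2h+1$ voters, so no pairwise contest is tied. For every $e\in F$,
\[
N(p,q)=h+k,\qquad N(q,e)=h-\varepsilon,\qquad N(e,p)=h-2k+1+\varepsilon .
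\]
Every ballot has $z$ directly below $p$, so $z$ compares with third candidates exactly as $p$ does. After at most $k$ moves we still have $N(e,p)\le h-k+2<h$. Hence $p$ and $z$ always beat all of $F$. In particular, $p$ is initially the Condorcet winner.

$(\Rightarrow)$ Take a vertex cover of size exactly $k$, and for each of its vertices $v$ move one voter from $P_v$ to $A$. Now $N(q,p)=N(q,z)=h+1$, and $N(q,e)\ge h+1-\varepsilon$ for all $e\in F$. If $\varepsilon=0$, then $q$ is the Condorcet winner. If $\varepsilon=1$, then $q$ has Maximin score at least $h$ and $p$ has score $h$, so $p$ is not the unique winner.

$(\Leftarrow)$ Suppose that $G$ has no vertex cover of size at most $k$, and perform any switching with at most $k$ movers. If $p$ still beats $q$, then $p$ is the Condorcet winner. Otherwise $N(p,q)$ has dropped by exactly $k$, to $h$, so all movers come from the parties $P_v$. Their vertices miss some edge. Every mover already ranked $q$ above both copies $e$ of that edge, so $N(q,e)\le h-\varepsilon$ for both copies.

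Under Copeland$^\alpha$, candidate $p$ loses only to $q$, while everyone else loses at least twice: $q$ to the two copies, $z$ to $p$ and $q$, and each member of $F$ to $p$ and $z$. Under Maximin, $p$ has score $h$, $q$ has score at most $h-\varepsilon$, and all others have score below $h$. In each case $p$ wins.
\end{proof}

\section*{The Complexity of Computing MAX}

We first give the algorithms, then the reductions for Borda and for Condorcet-consistent rules. For $r$-Approval, the algorithm in \cite{GSY} discards destinations that do not approve $p$, but these can be optimal. Under Plurality, with one party of six voters for $p$ and one party of a single voter for $q$, two voters can join the second party, while only one can join the first. We therefore argue differently.

\begin{theorem}\label{maxP}
\Max{} is solvable in polynomial time for Plurality and Veto. With one destination, it is also solvable in polynomial time for $r$-Approval with constant $r$.
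\end{theorem}

\begin{proof}
\emph{Plurality and Veto.} A switching is described by the final party sizes $x_P\ge0$, which sum to $|\mathcal V|$, and it has $\sum_P\max(x_P-|P|,0)$ movers. For one destination, we try each party as the destination and impose $x_P\le|P|$ on the others.

Give each candidate the possibly empty group of parties that rank it first (Plurality) or last (Veto), and try each final size $\sigma$ of the group of $p$. Then $p$ wins exactly when every other group has size at most $\sigma-\theta$ (Plurality) or at least $\sigma+\theta$ (Veto). We maximize the number of movers by dynamic programming over the parties, taken group by group. The state records how many voters have been placed in total and how many in the current group.

\emph{$r$-Approval.} Try each destination $P$, and let $C$ be the set of candidates it approves. The \emph{type} of a voter outside $P$ is the subset of $C\cup\{p\}$ that she approves, so there are at most $2^{r+1}$ types. Try each way of prescribing the number of movers of every type, with total at least $k$, and each set $W$ of at most $r$ voters. Choose movers outside $W$ in these numbers arbitrarily, if possible, and accept if $p$ wins. This takes polynomial time.

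It remains to show that we accept if some switching to $P$ is a solution. If a mover approves $p$ and a non-mover outside $P$ does not, exchange their roles. This gives $p$ one more point and gives no rival more than one, so we still have a solution. After repeating this, either
\begin{enumerate}
\item[(i)] no mover approves $p$, or
\item[(ii)] every non-mover outside $P$ approves $p$.
\end{enumerate}
Prescribe the numbers of this solution. They determine whether (i) and (ii) hold, and they determine the final scores in $C\cup\{p\}$. So only rivals $c\notin C$ need checking.

In case (i), $p$ loses no points and $c$ gains none, so the initial lead persists. In case (ii), every final ballot that approves $c$ approves $p$, which suffices when $\theta=0$. When $\theta=1$, we also need a ballot that approves $p$ but not $c$. Every final ballot of the solution is cast by some non-mover, since $P$ is nonempty. So we can pick a non-mover who approves $p$ and, for each of the other $r-1$ candidates she approves, a non-mover who approves $p$ but not that candidate. Taking these voters as $W$ preserves the required ballot for every $c$.
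\end{proof}

\begin{theorem}\label{maxborda}
\Max{} is NP-hard for Borda.
\end{theorem}

\begin{proof}
Let $(G,k)$ be an instance of \textsc{Independent Set} with $1\le k<n$, and keep the same $k$. The candidates are $p$, the edges, and a set $D$ of $n|E|$ dummies. Each vertex $v$, with incident edges $E(v)$, gives a party of one voter with ballot
\[
E\setminus E(v)\succ p\succ D\succ E(v).
\]
Consider any switching, and let $I\subseteq V$ correspond to its movers. Exactly the parties in $I$ end up empty.

If $I$ contains an edge $e$, then every ballot ranks $e$ above $p$, and $p$ is not a winner. Suppose instead that $I$ is independent. For each edge $e$, some ballot puts $p$ more than $n|E|$ points ahead of $e$, while each of the other $n-1$ ballots puts $e$ at most $|E|$ points ahead of $p$. The dummies are below $p$ on every ballot. So $p$ is the unique winner.

Thus $p$ wins exactly when $I$ is independent, which includes the initial case $I=\emptyset$. Since $k<n$, any $k$ voters can move to a single remaining party. The two instances are therefore equivalent.
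\end{proof}

\begin{theorem}\label{maxcond}
\Max{} is NP-hard for every Condorcet-consistent rule, in particular for Condorcet, Maximin, and Copeland$^\alpha$ with any $0\le\alpha\le1$.
\end{theorem}

\begin{proof}
Let $(G,k)$ be an instance of \textsc{Independent Set}, and keep the same $k$. Let $Z$ be a set of $n+2$ new elements, and put $U=V\cup Z$. The candidates are subsets of $U$, listed in this order:
\[
\text{the singletons }\{z\}\text{ with }z\in Z,\qquad\text{the edges of }G,\qquad p=\emptyset,\qquad U.
\]
Each $x\in U$ gives a party $P_x$ of one voter. It ranks the candidates not containing $x$ in list order, followed by those containing $x$ in list order. One more party $B$ has $2n+1$ voters and ranks the candidates in reverse list order. There are $4n+3$ voters in total.

Consider any switching. Write the final size of $B$ as $2n+1-d$, where $d$ may be negative. For $S\subseteq U$, let $w(S)$ be the total final size of the parties $P_x$ with $x\in S$. Thus $w(U)=2n+2+d$.

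If $S$ precedes $T$ in the list, the parties that prefer $T$ to $S$ are $B$ and the $P_x$ with $x\in S\setminus T$. So $N(T,S)=2n+1-d+w(S\setminus T)$, and
\begin{equation}\label{pair}
T\text{ beats }S\ \text{ if }w(S\setminus T)>d,\qquad S\text{ beats }T\ \text{ otherwise.}
\end{equation}

\begin{claim}\label{cw}
There is always a Condorcet winner. It is $p$ exactly when $d=0$ and $w(S)>0$ for every $S$ that precedes $p$.
\end{claim}

If $d<0$, the last candidate $U$ beats all others by (\ref{pair}). Let $d\ge0$, and let $S$ be the first candidate with $w(S)\le d$, which exists because $w(p)=0$. By (\ref{pair}), $S$ beats every later candidate. Every earlier candidate $R$ has $w(R)>d$, so $S$ beats $R$ as well, provided that $w(R\cap S)=0$.

If $d=0$, this holds because $w(S)=0$. If $d\ge1$, then $(n+2)(d+1)>2n+2+d=w(U)$, so some $z\in Z$ has $w(\{z\})\le d$. Hence $S$ and $R$ are distinct singletons, and $R\cap S=\emptyset$. So $S$ is the Condorcet winner, and it equals $p$ exactly under the stated condition. This proves Claim~\ref{cw}.

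Consequently, under any Condorcet-consistent rule, $p$ wins exactly when the condition of the claim holds. It holds initially.

$(\Rightarrow)$ Given an independent set $I$ of size $k$, move the voters of the parties $P_v$ with $v\in I$ to one party $P_z$ with $z\in Z$. The condition still holds.

$(\Leftarrow)$ Suppose that $p$ wins after a switching with at least $k$ movers. Since $d=0$ and no party both gains and loses voters, nobody has left $B$. So the movers come from at least $k$ parties $P_x$, which are now empty. By the claim, the set of these $x$ contains no element of $Z$ and no edge. It is therefore an independent set of $G$.
\end{proof}

This completes the proof of Table~\ref{tab}. We finish by showing that the restriction to one destination in Theorem~\ref{maxP} matters.

\begin{theorem}\label{multi}
With multiple destinations, \Max{} is NP-hard for $r$-Approval for every fixed $r\ge3$.
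\end{theorem}

\begin{proof}
Take a restricted X3C instance with $t\ge6$. The candidates are $p$, the elements, and some dummies. Each triple gives a party of one voter that approves its three elements. Two \emph{large} parties approve $p$ and share $t^2-t+1+\theta$ voters as evenly as possible. Each party fills its remaining approvals with dummies that no other party approves. Initially $p$ is the unique winner.

There are $(t+1)^2+\theta$ voters. We set $k=t^2$, so a solution has at most $2t+1+\theta$ non-movers. Since $t\ge6$, each large party has more voters than that.

$(\Rightarrow)$ Take the parties of $t$ disjoint triples as destinations. Keep $t+1+\theta$ voters in the large parties, at least one in each, and send $t$ of the other $t^2$ voters to each destination. Then $p$ has $t+1+\theta$ points and every rival has at most $t+1$.

$(\Leftarrow)$ In a solution, neither large party is a destination. Let $s+\theta$ voters remain in the large parties, so that this is the score of $p$. Let $j$ triple parties remain nonempty. Each of them keeps its original voter, and each ends with at most $s$ voters because $p$ wins. Counting first the non-movers and then all voters gives
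\[
s+(j+1)\le2(t+1),\qquad s(j+1)\ge(t+1)^2 .
\]
The inequality of arithmetic and geometric means forces $s=j+1=t+1$. So $t$ triple parties end with exactly $s$ voters each. Their triples are disjoint, since a shared element would have at least $2s>s$ points.
\end{proof}

\section*{Conclusion}

The six hardness results of Guo, Shrestha and Yang follow from three short reductions, each valid for both winner models and any number of destinations. The reduction for Condorcet, Maximin and Copeland uses only Condorcet consistency, so it settles \Max{} for all such rules. Among the entries of Table~\ref{tab}, one multiple-destination case remains undecided here. \Max{} under $r$-Approval is polynomial for $r=1$ and NP-hard for every fixed $r\ge3$, and we do not know its complexity for $r=2$.

\begin{thebibliography}{9}

\bibitem{FHH}
Faliszewski, P.; Hemaspaandra, E.; and Hemaspaandra, L.~A. 2013.
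Weighted electoral control. In \emph{AAMAS}, 367--374. arXiv:1305.0943.

\bibitem{FHHR}
Faliszewski, P.; Hemaspaandra, E.; Hemaspaandra, L.~A.; and Rothe, J. 2008.
Llull and Copeland voting computationally resist bribery and control. arXiv:0809.4484.

\bibitem{GJ}
Garey, M.~R., and Johnson, D.~S. 1979.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman.

\bibitem{Gon}
Gonzalez, T.~F. 1985.
Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38:293--306.

\bibitem{GSY}
Guo, J.; Shrestha, Y.~R.; and Yang, Y. 2014.
How credible is the prediction of a party-based election? arXiv:1404.2464.

\bibitem{PFPR}
Perek, T.; Faliszewski, P.; Pini, M.~S.; and Rossi, F. 2013.
The complexity of losing voters. In \emph{AAMAS}, 407--414.

\bibitem{Xia}
Xia, L. 2012.
Computing the margin of victory for various voting rules. In \emph{ACM Conference on Electronic Commerce}.

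\end{thebibliography}

\end{document}
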